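\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\sL}{\mathsf{L}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\astop}{\mathrm{stop}}
\newcommand{\akeep}{\mathrm{keep}}
\newcommand{\atake}{\mathrm{take}}
\newcommand{\akick}{\mathrm{kick}}
\newcommand{\adrop}{\mathrm{drop}}
\newcommand{\apass}{\mathrm{pass}}
\newcommand{\aloop}{\mathrm{loop}}
\newcommand{\afeed}{\mathrm{feed}}
\newcommand{\aenter}{\mathrm{enter}}
\newcommand{\aquit}{\mathrm{quit}}
\newcommand{\eps}{\varepsilon}

\title{On the Self-Sustained Bias in Double Q-Learning}
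\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double Q-learning avoids overestimation by letting one table select an action and another table evaluate it. Prior work has shown that, when approximation error is injected into every update, the resulting underestimation can create non-optimal fixed points. In this paper, we prove that the original tabular algorithm can be trapped without any approximation error and without any randomness in the environment. For every constant learning rate in $(0,1)$ and every large horizon $H=1/(1-\gamma)$, we construct a deterministic MDP with eight states and at most three actions. With constant probability, both tables move from zero to an error of $\Omega(H/\log H)$, the greedy policy loses the same order of value, and this lasts for $\exp(\Omega(H/\log H))$ updates. Q-learning solves the same MDP in $O(H\log H)$ updates. The result holds for both synchronous and asynchronous sampling. The trap is driven by the coin that decides which table to update, and it disappears when both tables are updated together.
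\end{abstract}

\section{Introduction}

Value-based reinforcement learning builds new estimates from old ones, so a small systematic error in one backup can grow into a large error in the learned values. The best-known example is the overestimation of Q-learning \citep{watkins}, which comes from maximizing over noisy estimates \citep{thrun}. Double Q-learning \citep{hasselt} is the standard remedy. It keeps two tables, tosses a fair coin to decide which one to update, and evaluates the greedy action of that table with the other table. The same separation of selection from evaluation underlies widely used deep algorithms \citep{ddqn,fujimoto}.

The price is underestimation, and \citet{ren} asked how it accumulates. In a model that adds fresh noise to every Bellman update, they found that double Q-learning has non-optimal approximate fixed points. They compared these to saddle points, which slow learning until favorable noise pushes the iterates away. Their account, like the usual account of overestimation, needs an outside source of noise, either from function approximation or from the environment. It suggests that an exact table in a deterministic environment is safe. For Q-learning this is true: at any constant learning rate it becomes a damped form of asynchronous value iteration and converges geometrically.

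In this paper, we show that it is false for double Q-learning. The coin makes the two tables receive the same information at slightly different times. We construct a small deterministic MDP in which a disagreement between the tables produces an oscillation, and the random timing of updates turns that oscillation into a larger disagreement. The algorithm thus generates the errors that keep it trapped. The error reaches the full scale of the value function up to a logarithmic factor, and it persists for a time exponential in $H/\log H$.

Existing finite-time guarantees for double Q-learning are polynomial in the horizon, under decaying or suitably small learning rates \citep{xiong,zhao}. Our result shows that some restriction of this kind is necessary even when there is no sampling error to average out. To our knowledge, it is the first exponential separation between double Q-learning and Q-learning. We also examine two remedies. Updating both tables together removes the trap, whereas bounding the targets from below, as proposed by \citet{ren}, leaves its exponential duration intact when the bound is loose.

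\section{Background}

A deterministic Markov decision process (MDP) has a finite state set, a finite list of actions at each state, a successor $s'$ and a reward $r(s,a)\in[-1,1]$ for each state-action pair $(s,a)$, and a discount factor $\gamma$. We write $H=1/(1-\gamma)$. The optimal values satisfy $Q^*(s,a)=r(s,a)+\gamma V^*(s')$ and $V^*(s)=\max_aQ^*(s,a)$. The value of a policy $\pi$ is denoted by $V^\pi$.

Double Q-learning maintains tables $Q^A$ and $Q^B$. With learning rate $\alpha$, an update of the entry $Q^A(s,a)$ is
\begin{align}\label{eq:update}
Q^A(s,a)\gets(1-\alpha)Q^A(s,a)+\alpha\Bigl[\,\underbrace{r(s,a)+\gamma\,Q^B\bigl(s',{\arg\max}_{a'}Q^A(s',a')\bigr)}_{\text{target value}}\,\Bigr].
\end{align}
An entry of $Q^B$ is updated with the roles exchanged. We say that the updated entry \emph{reads} the entry of the other table that appears in its target. Both tables start at zero. Ties are broken either by the order in which actions are listed or uniformly at random. We write $Q^A_t,Q^B_t$ for the tables after $t$ steps, and call a pair of tables a \emph{configuration}.

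\section{On the Effects of Random Switching in Double Q-Learning}

In this section, we first specify how updates are scheduled. We then state the main theorem, give the MDP, and explain how its trap works.

\subsection{Modeling the Sampling Process}

At every step, an independent fair coin chooses one of the two tables. We consider two ways of choosing the entries to update.

\begin{definition}[Sampling Models]\label{def:sampling}
Under \emph{asynchronous sampling} with coverage $\mu>0$, each step updates one state-action pair of the chosen table. The pair may be drawn from any history-dependent distribution that gives every pair probability at least $\mu$. Under \emph{synchronous sampling}, each step updates all entries of the chosen table, with targets computed before the step. In this case we set $\mu=1$.
\end{definition}

The asynchronous model includes uniform replay, and prioritized replay with a floor on the sampling probabilities. The synchronous model is the one studied by \citet{xiong}. In both, rewards and transitions are observed exactly and no noise is added.

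\subsection{Existence of Exponentially Long Traps in Deterministic MDPs}

\begin{theorem}\label{thm:main}
For every $\mu\in(0,1]$ there is a constant $c=c(\mu)>0$ with the following property. Let $\beta\in(0,1/2]$, $H\ge4$, and
\begin{align*}
1\le\Delta\le c\,\beta^{14}H/\log H.
\end{align*}
There is a deterministic MDP with horizon $H$, eight states, and at most three actions per state, such that the following holds under either sampling model and for every learning rate $\alpha\in[\beta,1-\beta]$. With probability at least $c$, simultaneously for all $t$ with
\begin{align*}
2H\le t\le\exp\bigl(c\,\beta^3H/\log H\bigr),
\end{align*}
\begin{enumerate}
\item[(i)] $\|Q^A_t-Q^*\|_\infty\ge\Delta$ and $\|Q^B_t-Q^*\|_\infty\ge\Delta$;
\item[(ii)] every policy $\pi$ that is greedy for $Q^A_t$ or for $Q^A_t+Q^B_t$ has $\|V^*-V^\pi\|_\infty\ge\Delta/16$.
\end{enumerate}
\end{theorem}

The proof is deferred to Appendices \ref{app:parameters}--\ref{app:main}. For a fixed learning rate we can take $\Delta$ of order $H/\log H$, while no error can exceed $2H$. Taking $\beta=H^{-1/15}$ instead, a single MDP defeats every learning rate between $H^{-1/15}$ and $1-H^{-1/15}$ once $H$ is large. Under uniform sampling, the probability of being trapped can be brought close to one with a number of states that does not depend on $H$.

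\begin{corollary}\label{cor:copies}
Take $m$ disjoint copies of the MDP of Theorem \ref{thm:main} with $\mu=1/15$, and sample state-action pairs uniformly and independently. With probability at least $1-(1-c)^m-e^{-H/2}$, conclusions (i) and (ii) hold for all $t$ with $4mH\le t\le\exp(c\beta^3H/\log H)$.
\end{corollary}

\paragraph{The Construction.} Table \ref{tab:mdp} defines the MDP. It has a latch $\sL$, a gate $\sG$, a clock $\sC$, two relays $\sW,\sW'$, and a terminal state $\sT$. The states $\sZ$ and $\sP$ serve only to turn the value error into a wrong decision. The rewards use
\begin{align*}
\eps=H^{-2},\qquad d=\beta^6/256,
\end{align*}
and a much smaller number $\omega>0$, specified in Appendix \ref{app:parameters}. For fixed $\beta$ and $\mu$, the number $1/\omega$ is polynomial in $H$. No reward exceeds $\eps$, so $0\le V^*\le1/H$ on the first six states. There the zero initialization is already within $1$ of $Q^*$, and the large error is created by learning.

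\begin{table}[ht]
\centering
\begin{tabular}{cclll}
\toprule
State & $X$ is & \multicolumn{3}{l}{Actions in listed order: name (reward, successor)}\\
\midrule
$\sL$ & $Q^A$ & stop $(0,\sT)$ & keep $(\eps^2,\sW)$ & take $(\eps,\sG)$\\
$\sG$ & $Q^B$ & kick $(-1,\sW')$ & drop $(-d,\sW')$ & pass $(0,\sC)$\\
$\sC$ & $Q^A$ & loop $(\omega,\sC)$ & stop $(0,\sT)$ & feed $(\eps^2,\sW)$\\
$\sW$ & $Q^B$ & $(0,\sL)$ & &\\
$\sW'$ & $Q^A$ & $(0,\sW)$ & &\\
$\sT$ & & $(0,\sT)$ & &\\
\midrule
$\sZ$ & & enter $(0,\sW')$ & quit $(0,\sP)$ &\\
$\sP$ & & $(-\Delta/(8H),\sP)$ & &\\
\bottomrule
\end{tabular}
\caption{The MDP of Theorem \ref{thm:main}. It has 15 state-action pairs.}
\label{tab:mdp}
\end{table}

\paragraph{Remark.} The theorem concerns growth in $H$. We have not optimized the powers of $\beta$ or the constant $c$, which is very small. The proof uses the equality of successive learning rates only during the first 75 steps. Afterwards the rate may vary arbitrarily within $[\beta,1-\beta]$.

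\subsection{Diagnosing the Trap}\label{sec:diagnose}

In the trap, one table is close to zero at a given state and the other is far too low. These roles alternate along transitions, so we rename the tables state by state. Let $X$ be the table named in the second column of Table \ref{tab:mdp}, and let $Y$ be the other one. We omit the action at $\sW$ and $\sW'$. Define
\begin{align*}
x(s)=X\bigl(s,{\arg\max}_aY(s,a)\bigr),\qquad y(s)=Y\bigl(s,{\arg\max}_aX(s,a)\bigr).
\end{align*}
Apart from the loop, every transition among the first five states joins states with different labels. For those transitions, Eq.~\eqref{eq:update} says that
\begin{align}\label{eq:straight}
X(s,a)\text{ has target }r(s,a)+\gamma x(s'),\qquad Y(s,a)\text{ has target }r(s,a)+\gamma y(s').
\end{align}
At the loop the roles are crossed:
\begin{align}\label{eq:crossed}
X(\sC,\aloop)\text{ has target }\omega+\gamma y(\sC),\qquad Y(\sC,\aloop)\text{ has target }\omega+\gamma x(\sC).
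\end{align}
The entries of $\sT$ and of both stop actions remain zero forever.

\begin{definition}[Trapped Configurations]\label{def:trap}
The nine \emph{low entries} are
\begin{gather*}
Y(\sL,\akeep),\quad Y(\sL,\atake),\quad Y(\sG,\akick),\quad Y(\sG,\adrop),\quad Y(\sG,\apass),\\
Y(\sC,\afeed),\quad X(\sC,\aloop),\quad Y(\sW),\quad Y(\sW').
\end{gather*}
The \emph{adjusted value} of $Y(\sG,\akick)$ or $Y(\sG,\adrop)$ is its value plus $d$. For the other low entries it is simply the value. Let $U$ be the largest adjusted value. A configuration is \emph{trapped} if $U<0$ and
\begin{align}\label{eq:high}
X(\sW),X(\sW')\in[0,\eps^2],\qquad X(\sL,\akeep),X(\sC,\afeed)\in(0,2\eps^2],\qquad X(\sG,\adrop)\ge-d.
\end{align}
\end{definition}

\paragraph{Slow Recovery.} In a trapped configuration, $Y$ selects stop at the latch. This holds $x(\sL)$ at zero, so $X$ keeps preferring to continue. As a result, low entries read only low entries. Whatever the order of updates, $U$ can rise by at most $|U|/H+\eps$ in a step.

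\paragraph{An Internal Clock.} While $Y(\sC,\aloop)$ is negative, $x(\sC)=0$, and the entry creeps toward $\omega$. When it crosses zero, $x(\sC)$ jumps down to a low entry, which pushes $Y(\sC,\aloop)$ far below zero again. The clock therefore emits short negative pulses, separated by quiet periods whose length is set by $\omega$.

\paragraph{Analogy with a Ratchet.} A pulse makes $X$ switch to a costly action at the gate, and this lowers the targets of both $X(\sL,\atake)$ and $Y(\sL,\atake)$. If the first of these entries is updated first, $X$ falls back on keep and no harm is done to the trap. If the second is updated first, $X$ still selects take, and a lower value enters the latch. One outcome of the coin deepens the trap, and the other does not undo it. For a fixed learning rate, $U$ falls by a constant every $O(\log H)$ steps, which balances the recovery only at a depth of order $H/\log H$. To escape, the algorithm must miss most of a run of about $H/\log H$ pulses.

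\section{Removing the Trap through Simultaneous Updates}

The trap depends on updating one table while the other is left stale. It is natural to update both entries $Q^A(s,a)$ and $Q^B(s,a)$ at each visit, with targets computed from the same configuration. The two entries may use their own targets from Eq.~\eqref{eq:update}, or share one of them as in the model of \citet{ren}. Call a \emph{round} a period in which every state-action pair is visited.

\begin{proposition}\label{prop:simultaneous}
In any deterministic MDP, with any $\alpha\in(0,1]$ and any order of visits, each round of simultaneous updates multiplies
\begin{align*}
\Phi=\max\bigl\{\|Q^A-Q^*\|_\infty,\ \|Q^B-Q^*\|_\infty,\ 2H\|Q^A-Q^B\|_\infty\bigr\}
\end{align*}
by at most $1-\alpha/(2H)$.
\end{proposition}

This is a standard contraction argument, which we include in Appendix \ref{app:remedies} for comparison. Q-learning is the special case of identical tables. On the MDP of Table \ref{tab:mdp}, these algorithms reach accuracy $\xi\le1$ in $O(H\log(H/\xi)/(\alpha\mu))$ expected steps. The proposition also shows why the trap is absent from the model of \citet{ren}: without the added noise, that model is a contraction.

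\paragraph{Bounding the Target Values.} The doubly bounded estimator of \citet{ren} replaces the value $v$ read at the successor state by $\max\{v,V^{\mathrm{DP}}(s')\}$, where $V^{\mathrm{DP}}$ is an auxiliary estimate. If $V^{\mathrm{DP}}\ge V^*-F$, no target underestimates $Q^*$ by more than $F$. Conversely, when this device is added to Eq.~\eqref{eq:update}, a constant fraction of the slack in the bound can persist for exponentially long.

\begin{proposition}\label{prop:floor}
Theorem \ref{thm:main} remains true with doubly bounded targets, for any $V^{\mathrm{DP}}\le V^*-4\Delta$.
\end{proposition}

\section{Related Work}

The closest work is that of \citet{ren}, who identified non-optimal fixed points of double Q-learning in the noise model of \citet{thrun}. \citet{asadi} had found multiple fixed points for the Boltzmann operator. In those examples the backup is perturbed at all times, by injected noise or by a positive temperature. In ours the backup is exact, and the trap is an oscillating regime of the algorithm itself.

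\citet{hasselt} established asymptotic convergence under decaying learning rates. \citet{xiong} gave finite-time bounds for polynomially decaying rates. \citet{zhao} obtained $\widetilde O(H^7/\xi^2)$ synchronous steps for accuracy $\xi$ with a suitably chosen constant rate. \citet{weng} compared asymptotic mean-squared errors, and \citet{na} analyzed a variant that updates both tables together. \citet{li}, who determined the sample complexity of Q-learning, noted that it was unclear whether double Q-learning can provably do better. \citet[Theorem A.6]{amortila} state that synchronous double Q-learning converges in distribution for every constant learning rate. Theorem \ref{thm:main} shows that such convergence cannot take place in time polynomial in the horizon.

The danger of combining a stale policy with fresh values goes back to \citet{williams}, whose examples make asynchronous policy iteration cycle under a chosen order of updates. Here the order is random, the learning rate is any constant in $(0,1)$, and the initialization is zero. Q-learning with learning rate $1/t$ is also known to need time exponential in the horizon \citep{szepesvari,evendar}. That effect comes from steps that shrink too quickly, and it disappears at a constant rate.

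\section{Conclusion}

We have shown that double Q-learning can create and sustain its own estimation bias. In a deterministic MDP with eight states, the random choice of table is enough to hold the error near its largest possible order for exponentially many updates. Three questions remain open: the exact power of $1-\gamma$ below which constant learning rates are safe in deterministic MDPs, the endpoint $\alpha=1$, and whether similar traps exist for variants with target networks, which our theorem does not cover.

\appendix
\section{Omitted Statements and Proofs}

\subsection{Parameters and Prescribed Updates}\label{app:parameters}

Logarithms are natural. We use the value scales
\begin{align*}
\eps=H^{-2},\qquad D=\frac{\beta^5}{32},\qquad d=\frac{\beta D}{8},\qquad\theta=\Bigl(\frac\beta2\Bigr)^2d,\qquad g=\frac12\Bigl(\frac\beta2\Bigr)^5d=\frac{\beta^{11}}{2^{14}}.
\end{align*}
The time scales and the reward $\omega$ are
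\begin{gather*}
n=\lceil4\beta^{-1}\log H\rceil,\qquad N=\lceil32n/\mu\rceil,\qquad\omega=\beta^Nd,\\
n'=\lceil\beta^{-1}\log(2H/\omega)\rceil,\qquad N'=\lceil8n'/\mu\rceil,\qquad M=2N'+105.
\end{gather*}
Finally, let
\begin{align*}
q=(\mu/6)^{15},\qquad p=q^7/4,\qquad\delta=4\Delta/H,\qquad\eta=M\delta.
\end{align*}
We have $1/\beta\le N\le N'\le M\le C\mu^{-2}\beta^{-3}\log H$ for an absolute constant $C$, where the last bound uses $\log(1/\beta)\le1/\beta$. Hence, for small enough $c(\mu)$, the upper bound on $\Delta$ in Theorem \ref{thm:main} implies
\begin{align}\label{eq:small}
\eta\le p^2g/256.
\end{align}
Since $\Delta\ge1$ and $N\ge256\log H$, we then also have
\begin{align}\label{eq:small2}
\gamma\ge\frac34,\qquad\frac1H\le\frac g{1000},\qquad M\le\frac H{1000},\qquad\delta\le\frac{\beta g}4,\qquad\omega<\beta\eps^2.
\end{align}
All rewards lie in $[-1,\eps]$ and $\eps+\gamma/H=1/H$. Therefore every entry stays in $[-H,1/H]$.

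The \emph{letter} $A$ is the operation that updates every entry of $Q^A$ once, with all targets computed beforehand and all ties resolved in favor of the first listed action. The letter $B$ is defined in the same way. Thus $A$ updates $X$ at $\sL,\sC,\sW'$ and $Y$ at $\sG,\sW$, while $B$ updates $Y$ at $\sL,\sC,\sW'$ and $X$ at $\sG,\sW$.

\begin{lemma}\label{lem:letters}
In either sampling model, the following holds conditionally on the history at any stopping time. A prescribed letter is carried out next, in at most 15 steps, with probability at least $q$. The expected number of steps until a given entry has been updated $j$ more times is at most $2j/\mu$.
\end{lemma}

\begin{proof}
In each step, each entry is updated with conditional probability at least $\mu/2$. This gives the second claim.

Each tie goes to the first listed of the tied actions with probability at least $1/3$. Under synchronous sampling, a letter is one step and has probability at least $3^{-15}/2\ge q$.

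Under asynchronous sampling, update the 15 entries of the required table state by state, in the order $\sZ,\sW,\sL,\sG,\sC,\sW',\sT,\sP$, taking the loop first at $\sC$. The only transitions into states with several actions are $\sW\to\sL$, $\sL\to\sG$, $\sG\to\sC$ and $\sC\to\sC$. So each greedy selection is made before the entries it compares have changed. The other table does not change at all. The result is therefore exactly the letter, and this sequence has probability at least $(\mu/6)^{15}$.
\end{proof}

\subsection{The Invariance of Trapped Configurations}

\begin{lemma}\label{lem:invariance}
In a trapped configuration, $x(\sL)=0$, the table $X$ selects keep or take at $\sL$, and $X$ selects feed at $\sC$. If moreover $U\le u$ with $-3\Delta\le u<-\delta$, then after any one step the configuration is trapped and $U\le u+\delta$.
\end{lemma}

\begin{proof}
Since $Y(\sL,\akeep)$ and $Y(\sL,\atake)$ are negative, $Y$ selects stop at $\sL$, and $x(\sL)=0$. Since $X(\sL,\akeep)>0$, the table $X$ does not select stop at $\sL$. Since $X(\sC,\afeed)>0>X(\sC,\aloop)$, it selects feed at $\sC$.

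It follows that $y(s)$ is the value of a low entry for each $s\in\{\sL,\sG,\sC,\sW,\sW'\}$. By Eqs.~\eqref{eq:straight} and \eqref{eq:crossed}, every low entry reads a value that is at most $u$. After adding $d$ to the rewards of kick and drop, all rewards are still at most $\eps$. The adjusted target of every low entry is therefore at most
\begin{align}\label{eq:drift}
\eps+\gamma u=u+|u|/H+\eps\le u+\delta<0.
\end{align}

It remains to check Eq.~\eqref{eq:high}. The targets of $X(\sW)$ and $X(\sW')$ are $0$ and $\gamma X(\sW)$. The common target of $X(\sL,\akeep)$ and $X(\sC,\afeed)$ is $\eps^2+\gamma X(\sW)$. The target of $X(\sG,\adrop)$ is $-d+\gamma X(\sW')$. Each target lies in the interval required for its entry, and so does the updated entry.
\end{proof}

\subsection{Entering the Trap from Zero Initialization}

\begin{lemma}\label{lem:entrance}
Starting from zero tables, the letters $A,B,A,B,A$ produce a trapped configuration with $U\le-D$.
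\end{lemma}

\begin{proof}
Suppose that an entry is updated, and that its old value or the value it reads is at most $-h$, where $h\ge\beta^4/8$. By Eq.~\eqref{eq:small2}, its new value is at most $1/H-\gamma\beta h\le-\beta h/2$. We apply this bound repeatedly.

\begin{enumerate}
\item \emph{Letter $A$.} Every target equals the reward. Hence $X(\sL,\atake)=\alpha\eps$, $X(\sL,\akeep)=X(\sC,\afeed)=\alpha\eps^2$ and $X(\sC,\aloop)=\alpha\omega$. Also $Y(\sG,\akick)=-\alpha\le-\beta$ and $Y(\sW)=X(\sW')=0$.

\item \emph{Letter $B$.} The table $Q^B$ is zero, so it selects the first listed actions. It selects kick at $\sG$, which gives $Y(\sL,\atake)\le-\beta^2/2$. It selects stop at $\sL$, which gives $X(\sW)=0$. Also $Y(\sL,\akeep)=Y(\sC,\afeed)=\alpha\eps^2$.

\item \emph{Letter $A$.} The table $X$ selects take at $\sL$ and feed at $\sC$. Hence $Y(\sW)\le-\beta^3/4$, and
\begin{align*}
X(\sL,\akeep)=X(\sC,\afeed)=(2\alpha-\alpha^2)\eps^2,\qquad X(\sC,\aloop)\le\omega+\alpha^2\eps^2.
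\end{align*}
Since $2\alpha(1-\alpha)\eps^2\ge\beta\eps^2>\omega$, the table $X$ still selects feed at $\sC$. We still have $X(\sW')=0$.

\item \emph{Letter $B$.} The entries $Y(\sL,\akeep)$, $Y(\sC,\afeed)$ and $Y(\sW')$ read $Y(\sW)$, so they become at most $-\beta^4/8$. Also $Y(\sL,\atake)\le-\beta^3/4$. At the start of this letter $Y$ selects keep at $\sL$, so $X(\sW)$ ends in $[0,\eps^2]$.

\item \emph{Letter $A$.} The entries $Y(\sG,\apass)$ and $X(\sC,\aloop)$ read $Y(\sC,\afeed)$, while $Y(\sG,\akick)$ and $Y(\sG,\adrop)$ read $Y(\sW')$. All four become at most $-\beta^5/16$. Also $Y(\sW)\le-\beta^4/8$. Finally $X(\sW')\in[0,\eps^2]$, and $X(\sL,\akeep),X(\sC,\afeed)\in(0,2\eps^2]$.
\end{enumerate}

The entry $X(\sG,\adrop)$ has only read the value $0$, so it is at least $-d$. Every low entry is at most $-2D$, and hence $U\le-2D+d\le-D$.
\end{proof}

\subsection{The Regeneration of Underestimation}

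\begin{lemma}\label{lem:block}
Suppose that at some time the configuration is trapped and $U\le z$, where $-2\Delta\le z\le-D/2$. During the next $M$ steps, the configuration stays trapped and $U\le z+\eta$. With conditional probability at least $p$, we have $U\le z-g$ at the end of these steps.
\end{lemma}

\begin{proof}
Count time from the start of the $M$ steps, and put $u=z+\eta\le-D/4$. Repeated use of Lemma \ref{lem:invariance} gives the first claim, so $U\le u$ throughout.

Suppose that a low entry is updated, and that its old adjusted value or the value it reads is at most $u-h$, where $g\le h\le d$. By Eqs.~\eqref{eq:drift} and \eqref{eq:small2},
\begin{align}\label{eq:spread}
\text{its new adjusted value is at most }u+\delta-\gamma\beta h\le u-\beta h/2.
\end{align}
Let $\tau$ be the first time at which $Y(\sW)\le u-\theta$. In Steps 1--4 we show that
\begin{align}\label{eq:tau}
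\mathbb P[\tau\le M-45]\ge q^4/4.
\end{align}

\emph{Step 1: the clock turns on.} Say that the clock is \emph{on} when $Y(\sC,\aloop)\ge0$, and \emph{off} otherwise. While it is off, $Y$ selects stop at $\sC$, so $x(\sC)=0$. Each update of $Y(\sC,\aloop)$ then multiplies $\omega-Y(\sC,\aloop)$ by $1-\alpha\in[\beta,1-\beta]$. Since $2H(1-\beta)^{n'}\le\omega$, the clock turns on after at most $n'$ such updates. By Lemma \ref{lem:letters} and Markov's inequality, this takes at most $N'$ steps with probability at least $3/4$.

\emph{Step 2: a pulse starts a long quiet period.} Suppose the letter $B$ is carried out when the clock is on. Since loop is listed first, $Y$ selects it, and $x(\sC)=X(\sC,\aloop)\le u$. Both $Y(\sC,\aloop)$ and $X(\sG,\apass)$ read this value. After the letter,
\begin{align}\label{eq:pulse}
\max\bigl\{Y(\sC,\aloop),\,X(\sG,\apass)\bigr\}\le\frac1H+\gamma\beta u\le\frac1H-\frac{3d}2<-d.
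\end{align}
With probability at least $3q/4$, the clock is on by time $N'$ and the letter $B$ follows the first such time. Condition on a history in which this happens. Let $\sigma_1\le N'+15$ be the end of that letter, and let $\sigma_2$ be the next time at which the clock is on. After $j\le N$ further updates, $Y(\sC,\aloop)<\omega-\beta^jd\le0$. Hence $\sigma_2>\sigma_1+N$, and every update between $\sigma_1$ and $\sigma_2$ uses $x(\sC)=0$.

\emph{Step 3: the quiet period restores the preference for take.} Consider four consecutive waiting periods starting at $\sigma_1$. They last until there have been $n$ updates of, respectively,
\begin{align*}
Y(\sC,\afeed),\qquad Y(\sG,\apass),\qquad X(\sG,\apass),\qquad X(\sL,\atake).
\end{align*}
Their expected total length is at most $8n/\mu\le N/4$, so they end by time $\sigma_1+N$ with probability at least $3/4$. By Step 1, $\sigma_2\le\sigma_1+N'$ with probability at least $3/4$. Both events hold with probability at least $1/2$. We claim that, if both hold and $\tau>\sigma_2$, then $X$ selects take at $\sL$ at time $\sigma_2$.

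Suppose that the targets of an entry are at least $\ell$ from some time until $\sigma_2$. After $n$ updates from that time, the entry is at least $\ell-2H(1-\beta)^n\ge\ell-\eps/8$, and this bound persists until $\sigma_2$. We use this once for each waiting period.
\begin{enumerate}
\item[(a)] Since $\tau>\sigma_2$, we have $u-\theta<Y(\sW)<0$. The target $\eps^2+\gamma Y(\sW)$ is therefore at least $u-\theta$. After the first period, $Y(\sC,\afeed)\ge u-\theta-\eps/8$.
\item[(b)] The target of $Y(\sG,\apass)$ is $\gamma Y(\sC,\afeed)\ge Y(\sC,\afeed)$. After the second period, $Y(\sG,\apass)\ge u-\theta-\eps/4>u-d$. The other two entries of $Y$ at $\sG$ are at most $u-d$. So $Y$ selects pass, and $x(\sG)=X(\sG,\apass)$.
\item[(c)] The target of $X(\sG,\apass)$ is $0$. After the third period, $x(\sG)\ge-\eps/8$.
\item[(d)] The target of $X(\sL,\atake)$ is now at least $7\eps/8$. After the fourth period, $X(\sL,\atake)\ge3\eps/4>2\eps^2\ge X(\sL,\akeep)$.
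\end{enumerate}
This proves the claim.

\emph{Step 4: the next pulse lowers $Y(\sW)$.} With conditional probability at least $q^3$, the letters $B,B,A$ follow time $\sigma_2$. Suppose that they do, and that $\tau>\sigma_2$.

After the first letter, Eq.~\eqref{eq:pulse} gives $X(\sG,\apass)<-d\le X(\sG,\adrop)$. So $X$ selects kick or drop at $\sG$, and $y(\sG)\le u-d$. After the second letter, Eq.~\eqref{eq:spread} gives $Y(\sL,\atake)\le u-\beta d/2$. Neither letter changes $X$ at $\sL$, because those entries belong to $Q^A$. Thus $X$ still selects take, and in the third letter $Y(\sW)$ reads $Y(\sL,\atake)$. By Eq.~\eqref{eq:spread}, it becomes at most $u-\theta$.

Whether or not $\tau>\sigma_2$, the events above imply $\tau\le\sigma_2+45\le2N'+60=M-45$. Their joint probability is at least $(3q/4)(1/2)q^3$, which proves Eq.~\eqref{eq:tau}.

\emph{Step 5: the lower value reaches all low entries.} Given $\tau\le M-45$, the letters $B,A,B$ follow time $\tau$ with probability at least $q^3$.
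\begin{itemize}
\item In the first letter, $Y(\sL,\akeep)$, $Y(\sC,\afeed)$ and $Y(\sW')$ read $Y(\sW)$.
\item In the second, $X(\sC,\aloop)$ and the three entries of $Y$ at $\sG$ read $Y(\sC,\afeed)$ or $Y(\sW')$.
\item In the third, $Y(\sL,\atake)$ reads an entry of $Y$ at $\sG$.
\end{itemize}
By Eq.~\eqref{eq:spread} and induction, after $j$ letters the entry $Y(\sW)$ and all entries reached so far have adjusted value at most $u-(\beta/2)^j\theta$. After three letters all nine low entries have been reached, so $U\le u-2g$.

By Lemma \ref{lem:invariance}, at time $M$ we have $U\le u-2g+\eta=z-2g+2\eta\le z-g$. The total probability is at least $q^7/4=p$.
\end{proof}

\subsection{The Duration of the Trap}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:letters} and \ref{lem:entrance}, with probability at least $q^5$ the run begins with $A,B,A,B,A$ and is trapped with $U\le-D$ at a time $t_0\le75$. Condition on this event. We use an exponential drift argument of the kind developed by \citet{hajek}.

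Let $U_t$ denote $U$ at time $t$. Put $t_k=t_0+kM$ and $z_k=\max\{U_{t_k},-2\Delta\}$, and let $\kappa$ be the first $k$ with $z_k>-D/2$. Define
\begin{align*}
\lambda=\frac p{4\eta},\qquad F_k=e^{\lambda(z_k+2\Delta)}\,\mathbf 1\{\kappa\ge k\}.
\end{align*}
By Eq.~\eqref{eq:small}, $\lambda g\ge64/p$. On the event $\kappa>k$, Lemma \ref{lem:block} gives $z_{k+1}\le z_k+\eta$ surely, and $z_{k+1}\le\max\{z_k-g,-2\Delta\}$ with conditional probability at least $p$. Therefore
\begin{align*}
\mathbb E[F_{k+1}]\le\bigl((1-p)e^{p/4}+pe^{-\lambda g}\bigr)\mathbb E[F_k]+1\le(1-p/4)\,\mathbb E[F_k]+1.
\end{align*}
Since $z_0\le-D$, it follows that
\begin{align*}
\mathbb E[F_k]\le(1-p/4)^ke^{\lambda(2\Delta-D)}+4/p.
\end{align*}
Let $k_0=\lceil8\lambda\Delta/p\rceil=\lceil H/(2M)\rceil$. Markov's inequality gives
\begin{align*}
\mathbb P[\kappa=k]&\le(1-p/4)^ke^{-\lambda D/2}+(4/p)e^{-\lambda\Delta}&&\text{for }k\ge1,\\
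\mathbb P[\kappa\ge k,\ z_k>-3\Delta/2]&\le(5/p)e^{-\lambda\Delta/2}&&\text{for }k\ge k_0.
\end{align*}
Sum these bounds over $k\le K=\lfloor e^{\lambda\Delta/4}\rfloor$. Using $\lambda\ge64/(pg)$, $D\ge g$ and $\Delta\ge1$, the total is at most
\begin{align*}
(4/p)e^{-\lambda D/2}+(9/p)e^{-\lambda\Delta/4}\le1/4.
\end{align*}
Outside these events, Lemma \ref{lem:block} gives $U_t\le-3\Delta/2+\eta$ for $t_{k_0}\le t\le t_{K+1}$. We have $t_{k_0}\le75+H/2+M\le H$ and $t_{K+1}\ge e^{\lambda\Delta/4}$. Thus, with conditional probability at least $3/4$,
\begin{align}\label{eq:deep}
U_t\le-\Delta\qquad\text{for all }t\text{ with }H\le t\le\exp\Bigl(\frac{pH}{64M}\Bigr).
\end{align}
By the bound on $M$, the exponent is at least $c\beta^3H/\log H$ for small enough $c(\mu)$.

For (i), note that $Q^A(\sW)=Y(\sW)$ and $Q^B(\sW')=Y(\sW')$ are low entries, and that $Q^*$ is nonnegative at both states.

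For (ii), the target of $Q^A(\sZ,\aenter)$ is $\gamma Y(\sW')$, which is at most $-\gamma\Delta$ at the times in Eq.~\eqref{eq:deep}. By Lemma \ref{lem:letters} and Markov's inequality, this entry is updated $\lceil2/\beta\rceil$ times between times $\lceil H\rceil$ and $2H$ with probability at least $3/4$. From then until the end of the range in Eq.~\eqref{eq:deep},
\begin{align*}
Q^A_t(\sZ,\aenter)\le-\gamma\Delta+e^{-2}(\gamma\Delta+1/H)\le-\Delta/2.
\end{align*}
We always have $Q^B_t(\sZ,\aenter)\le1/H$. In both tables, the entries of $\sP$ and of $(\sZ,\aquit)$ never fall below $-\Delta/8$. Hence both $Q^A_t$ and $Q^A_t+Q^B_t$ strictly prefer quit at $\sZ$. A policy that quits has value $-\gamma\Delta/8\le-\Delta/16$ there, whereas $V^*(\sZ)\ge0$.

Altogether, (i) and (ii) hold with probability at least $q^5/2$, and we may take $c\le q^5/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:copies}]
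The sequences of updates inside the $m$ copies are independent of one another and of the sequence of copies visited. Each is a run with uniform sampling over 15 pairs. With probability at least $1-(1-c)^m$, some copy satisfies Theorem \ref{thm:main} in terms of its own step count. By a Chernoff bound, the first such copy receives at least $2H$ of the first $\lceil4mH\rceil$ steps with probability at least $1-e^{-H/2}$. Its own step count never exceeds $t$, which gives the claim.
\end{proof}

\subsection{Simultaneous Updates and Bounded Targets}\label{app:remedies}

\begin{proof}[Proof of Proposition \ref{prop:simultaneous}]
We use the comparison of the two tables from the convergence proof of \citet{hasselt}. Let $a_A$ and $a_B$ be their greedy actions at $s'$. Then
\begin{align*}
(Q^B-Q^A)(s',a_A)\le Q^B(s',a_A)-Q^A(s',a_B)\le(Q^B-Q^A)(s',a_B).
\end{align*}
So the two targets differ by at most $\gamma\Phi/(2H)$. If the target is shared, they do not differ at all. Moreover, $Q^B(s',a_A)$ is within $\Phi/(2H)$ of $\max_{a'}Q^A(s',a')$, and likewise with the tables exchanged. Each target is therefore within $\gamma(1+1/(2H))\Phi\le(1-1/(2H))\Phi$ of $Q^*(s,a)$.

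After the update, all three terms of $\Phi$, restricted to the pair $(s,a)$, are at most $(1-\alpha/(2H))\Phi$. Thus $\Phi$ never increases, and it shrinks by this factor once every pair has been visited.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
Since $V^*\le1/H$ and $\Delta\ge1$, we have $V^{\mathrm{DP}}\le-3\Delta$ at every state. Replacing a read value $v$ by $\max\{v,V^{\mathrm{DP}}(s')\}$ preserves every lower bound on $v$. It also preserves every equality $v=\ell$ and every upper bound $v\le\ell$ with $\ell\ge-3\Delta$.

These are the only facts about read values used in the proof of Theorem \ref{thm:main}. The levels $\ell$ are at least $-3\Delta$ in Lemma \ref{lem:invariance}, at least $-1$ in Lemma \ref{lem:entrance}, at least $-2\Delta-d$ in Lemma \ref{lem:block}, and at least $-\Delta$ in the analysis of $\sZ$. The proof therefore applies unchanged.
\end{proof}

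\end{document}
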